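\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ED}{\Sigma_{\rm ED}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\phi}{\varphi}

\title{The preview needed to assign a given dichotomy spectrum to discrete time-varying linear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform complete controllability is known to imply that the dichotomy spectrum can be assigned, by a feedback computed from future coefficients. We determine, for each target spectrum, how far ahead the coefficients must be known. Consider $d$-dimensional systems with at least $d-1$ inputs and invertible state matrices of norm at most $e^{\mu}$ that are uniformly completely controllable in $K$ steps. Let $k=d$ if the target lies in $(-\infty,\mu)$, and otherwise let $k$ be the number of its intervals that meet $(-\infty,\mu)$. The least preview with which one feedback law assigns the target as forward dichotomy spectrum throughout an arbitrary uniformly bounded and uniformly controllable class of such systems is
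\[
\Big\lfloor\Big(1-\frac1p\Big)K\Big\rfloor,\qquad\text{where } p=\Big\lceil\frac{d}{d-k+1}\Big\rceil .
\]
This preview is sufficient for any number of inputs, and also for the two-sided spectrum. Its necessity extends to the two-sided spectrum when the target does not contain $\mu$.
\end{abstract}

\noindent\textbf{Keywords:} Time-varying systems, Dichotomy spectrum, Lyapunov spectrum, Feedback, Preview.

\noindent\textbf{MSC:} 93B55, 93C55, 34D09, 34D08.

\section{Introduction}
The dichotomy spectrum of Sacker and Sell \cite{SS} describes the uniform growth rates of a linear time-varying system. Assigning it is the time-varying form of pole placement. Given a control system
\[
x_{n+1}=A_nx_n+B_nu_n,\qquad x_n\in\R^d,\quad u_n\in\R^s,
\]
and a union $\Sigma$ of at most $d$ disjoint compact intervals, one looks for a bounded feedback $u_n=U_nx_n$ such that the closed-loop system has spectrum $\Sigma$.

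Cuong and Doan \cite{CD} proved that uniform complete controllability guarantees such a feedback. They built on the theorem of Babiarz et al.\ \cite{BCMNP} for the Lyapunov spectrum, whose continuous-time predecessor is due to Popova \cite{Popova}. Uniform complete controllability was later shown to be necessary as well, in continuous time \cite{BCCD} and in one-sided discrete time \cite{ABCD}. This leaves little room in the hypothesis. There is room in the information that the feedback uses. These results treat the coefficients as known for all times, and in \cite{BCMNP,CD} the feedback is designed on a whole controllability window at once. If the window has $K$ steps, then $U_n$ may depend on the coefficients up to time $n+K-1$.

We ask how far this preview can be shortened for a given $\Sigma$. Controllers with a finite preview have been studied for switched systems with finitely many modes, where stability and performance are characterized by matrix inequalities \cite{ELD}. To our knowledge, the dependence of the preview on the spectrum to be assigned has not been determined.

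Suppose that $\|A_n\|\le e^\mu$, and let $k$ be the number of growth rates that $\Sigma$ requires to reach below $\mu$, as defined in \eqref{k} below. We show that the preview $\lfloor(1-1/p)K\rfloor$ with $p=\lceil d/(d-k+1)\rceil$ always suffices. For the forward spectrum it cannot be shortened if $s\ge d-1$, and for any $s$ it cannot be shortened by more than $2d$ steps if $K\geq 3d$. For $d=12$ and $K=120$ the values are
\[
\begin{array}{c|cccccc}
k&0,1&2,\dots,7&8,9&10&11&12\\ \hline
\text{preview}&0&60&80&90&100&110
\end{array}
\]
So one spectral interval can be placed arbitrarily low with no preview. A second one costs half of the window, and further ones cost nothing more until $k$ exceeds $d/2+1$. The reason is that a subspace of dimension $d-k$, which need not be contracted, can be steered so that it stores input directions that have already passed. This memory partly replaces knowledge of the future.

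Section \ref{S2} recalls the dichotomy spectrum and states the results, which are proved in Section \ref{S3}. Subsections \ref{S31} and \ref{S32} prepare the feedback, Subsection \ref{S33} constructs the systems for the lower bound, and Subsection \ref{S34} completes the proofs. A compactness argument is deferred to the Appendix.

\medskip
\noindent\textbf{Notations.} Norms are Euclidean, and $e_i$ are the standard basis vectors. A \emph{Lyapunov sequence} is a bounded sequence of invertible matrices with bounded inverses. For an invertible matrix $X$ and a subspace $V$ we put
\[
\sigma(X):=\|X^{-1}\|^{-1},\qquad \|X\|_V:=\max_{\|x\|\le1}\dist(Xx,XV).
\]

\section{Preliminaries and main results}\label{S2}
\subsection{Dichotomy spectrum}
Let $D=(D_n)_{n\in\Z}$ be a Lyapunov sequence in $\R^{d\times d}$. Put $\Phi_D(m,n):=D_{m-1}\cdots D_n$ and $\Phi_D(n,m):=\Phi_D(m,n)^{-1}$ for $m\ge n$. The sequence $D$ has an \emph{exponential dichotomy} on $\T\in\{\Z,\Z_{\ge0}\}$ if there are $C,\alpha>0$ and projections $\Pi_n$ with $\Pi_{n+1}D_n=D_n\Pi_n$ such that
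\[
\|\Phi_D(m,n)\Pi_n\|+\|\Phi_D(n,m)(I-\Pi_m)\|\le Ce^{-\alpha(m-n)}\qquad\text{for } m\ge n\text{ in }\T.
\]
We call $\im\Pi_0$ the \emph{stable space}. The \emph{two-sided spectrum} $\ED(D)$ and the \emph{forward spectrum} $\ED^+(D)$ consist of those $\gamma\in\R$ for which $e^{-\gamma}D$ has no exponential dichotomy on $\Z$ and on $\Z_{\ge0}$, respectively. Thus $\ED^+(D)\subset\ED(D)$, and both sets are invariant under changes of variables by Lyapunov sequences. The \emph{Lyapunov exponent} of $\xi\ne0$ is $\chi(\xi):=\limsup_{n\to\infty}\frac1n\log\|\Phi_D(n,0)\xi\|$.

We use the following standard facts, see \cite{AS,Po}.
\begin{itemize}
\item[(F1)] Each of the two spectra is a union of at most $d$ disjoint compact intervals. If $\gamma$ is outside the spectrum and $j$ of the intervals lie to its left, then the stable space of $e^{-\gamma}D$ has dimension at least $j$. It equals $\R^d$ if all intervals lie to the left of $\gamma$.
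\item[(F2)] On $\Z_{\ge0}$, any complement of the stable space can serve as $\ker\Pi_0$.
\item[(F3)] A block upper-triangular Lyapunov sequence has an exponential dichotomy on $\T$ if all its diagonal blocks do. (A constant diagonal scaling makes the other blocks small, and dichotomies persist under small perturbations.)
\item[(F4)] The forward spectrum of an upper-triangular Lyapunov sequence is the union of the forward spectra of its diagonal entries.
\end{itemize}

\subsection{Setting and the statement of the main results}
Fix $d,s,K\in\N$ and $\mu\in\R$, and consider
\begin{equation}\label{sys}
x_{n+1}=A_nx_n+B_nu_n,\qquad n\in\Z,
\end{equation}
with invertible $A_n\in\R^{d\times d}$ and with $B_n\in\R^{d\times s}$.

\begin{definition}[Classes of uniformly completely controllable systems]
For $M\ge1$, the class $\Omega_M$ consists of all $(A,B)$ such that, for every $n\in\Z$,
\[
\|A_n\|\le e^{\mu},\qquad \|A_n^{-1}\|\le M,\qquad\|B_n\|\le M,
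\]
and for every $\xi\in\R^d$ there are inputs $u_n,\dots,u_{n+K-1}$ of norm at most $M\|\xi\|$ that steer \eqref{sys} from $x_n=0$ to $x_{n+K}=\xi$.
\end{definition}

\begin{definition}[Feedback law with preview]
Let $h\in\Z_{\ge0}$. A \emph{law with preview $h$} on $\Omega_M$ is a map $(A,B)\mapsto(U_n)_{n\in\Z}$, $U_n\in\R^{s\times d}$, such that $U_n$ depends only on $n$ and $(A_m,B_m)_{m\le n+h}$. It is \emph{admissible} if, for each $(A,B)\in\Omega_M$, the sequence $U$ is bounded and $A+BU$ is a Lyapunov sequence.
\end{definition}

A law may use $K,\mu,M$ and the entire past. We require neither regularity of the map nor a bound on $U$ that is uniform over the class.

A \emph{target} is a set $\Sigma=\bigcup_{i=1}^{\ell}[a_i,b_i]$ with $1\le\ell\le d$ and $a_1\le b_1<a_2\le\dots<a_\ell\le b_\ell$. Put
\begin{equation}\label{k}
k(\Sigma):=\begin{cases}d,&\text{if } b_\ell<\mu,\\ \#\{i: a_i<\mu\},&\text{if } b_\ell\ge\mu,\end{cases}
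\end{equation}
and, for $0\le k\le d$,
\[
p_k:=\Big\lceil\frac d{d-k+1}\Big\rceil,\qquad h_k:=\Big\lfloor\Big(1-\frac1{p_k}\Big)K\Big\rfloor=K-\Big\lceil\frac K{p_k}\Big\rceil .
\]

\begin{theorem}[Preview needed for a given spectrum]\label{Main}
Let $\Sigma$ be a target and $k=k(\Sigma)$.
\begin{itemize}
\item[(i)] For every $M$ there is an admissible law with preview $h_k$ such that
\[
\ED(A+BU)=\ED^+(A+BU)=\Sigma\qquad\text{for all }(A,B)\in\Omega_M.
\]
The matrices $U_n$ and $(A_n+B_nU_n)^{-1}$ are bounded uniformly over $\Omega_M$.
\item[(ii)] Let $h\in\Z_{\geq0}$ satisfy one of the conditions
\[
\text{(a)}\ \ h<h_k\ \text{ and }\ s\ge(d-k+1)\lceil p_k/K\rceil,\qquad\quad
\text{(b)}\ \ h<h_k-2d\ \text{ and }\ K\ge3d .
\]
Then, for all sufficiently large $M$, no admissible law with preview $h$ satisfies $\ED^+(A+BU)=\Sigma$ for all $(A,B)\in\Omega_M$. If $\mu\notin\Sigma$, the same holds with $\ED$ in place of $\ED^+$.
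\end{itemize}
\end{theorem}

If $h_k>0$, then $K\geq2$ and $p_k\ge2$, so $(d-k+1)\lceil p_k/K\rceil\le(d-k+1)(p_k-1)\le d-1$. Hence the restriction on $s$ in (a) is met whenever $s\ge d-1$.

For $\mu\notin\Sigma$, part (ii) follows from the next result, which also excludes approximate assignment.

\begin{theorem}[Lower bound for Lyapunov exponents]\label{Lyap}
Let $2\le k\le d$ and $\varepsilon>0$, and let $h\in\Z_{\geq 0}$ satisfy (a) or (b). For all sufficiently large $M$ and every admissible law with preview $h$ on $\Omega_M$, there is $(A,B)\in\Omega_M$ with $A_n\equiv e^\mu I$ such that every $k$-dimensional subspace of $\R^d$ contains a vector whose closed-loop Lyapunov exponent is at least $\mu-\varepsilon$.
\end{theorem}

\begin{remark}
(i) Every system satisfying the hypotheses of \cite{CD} lies in $\Omega_M$ for suitable $K,\mu,M$. So Theorem \ref{Main}(i) contains the main theorem of \cite{CD}.

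(ii) Let $\Sigma$ be finite. Then the law of Theorem \ref{Main}(i) also makes $\Sigma$ the set of Lyapunov exponents. By Theorem \ref{Lyap}, no admissible law with a preview satisfying (a) or (b) does so on all of $\Omega_M$ for large $M$. Thus the same threshold governs the assignment of the Lyapunov spectrum studied in \cite{BCMNP}.

(iii) Some restriction on $s$ is needed in (a), see Remark \ref{single}. We do not determine the exact threshold for small $s$, nor for the two-sided spectrum alone when $\mu\in\Sigma$.
\end{remark}

\section{Proof of the main results}\label{S3}
Multiplying $A$ and $B$ by $e^{-\mu}$ shifts all spectra and exponents by $-\mu$ and changes $M$ by at most a fixed factor. We therefore assume $\mu=0$. Throughout,
\[
r:=d-k,\qquad w:=r+1,\qquad p:=p_k=\lceil d/w\rceil,\qquad D_n:=A_n+B_nU_n,\qquad\Phi:=\Phi_D .
\]
For the upper bound we follow \cite{BCMNP,CD} in making the closed loop equivalent to a triangular system with a prescribed diagonal. The new task is to do so without seeing a whole controllability window. In Subsections \ref{S31} and \ref{S32} we fix $M$ and put $h:=h_k\le K-1$. The class $\Omega_M$ is shift invariant, and it is compact in the topology of pointwise convergence.

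\subsection{Storing past input directions in a subspace}\label{S31}
In this subsection $k\ge1$. For subspaces $E_0,E_1,\dots$ of $\R^d$ write $E[a,b):=\sum_{a\le m<b}E_m$.

\begin{lemma}\label{store}
Suppose that $E[a,a+K)=\R^d$ for all $a\ge0$, and let $\dim V_0=r$. There is a rule which chooses an $r$-dimensional subspace $V_{n+1}\subset V_n+E_n$ from $V_0,E_0,\dots,E_{n+h}$ alone, in such a way that
\begin{equation}\label{win}
V_n+E[n,n+h+1)=\R^d
\end{equation}
for some $n\le K-1$.
\end{lemma}

\begin{proof}
Put $g:=K-1-h$. If $g=0$, then \eqref{win} holds at $n=0$, so let $g\ge1$. Since $g=\lceil K/p\rceil-1$, we have $pg\le K-1$, and hence $(p-1)g\le h$.

The rule keeps an \emph{anchor} $a\le n$, initially $a=0$, such that
\begin{equation}\label{anchor}
E[a,n)\subset V_n+E[n,n+h).
\end{equation}
At time $n$, work modulo $E[n+1,n+h+1)$. By \eqref{anchor}, the image of $E[a,n+1)$ lies in the image of $V_n+E_n$. If the former has dimension at most $r$, choose an $r$-dimensional $V_{n+1}\subset V_n+E_n$ whose image contains it, and keep the anchor. Otherwise put $V_{n+1}:=V_n$ and move the anchor to $n+1$. In both cases \eqref{anchor} holds at time $n+1$.

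Suppose that \eqref{win} fails for all $n\le pg$. By \eqref{anchor}, the anchor $a$ at such a time satisfies
\begin{equation}\label{proper}
E[a,n+h+1)\ne\R^d,
\end{equation}
so $n-a<g$. Consequently there are successive anchors $0=n_0<n_1<\dots<n_p$ with $n_i-n_{i-1}\le g$. By the rule, $E[n_{i-1},n_i)$ has dimension at least $w$ modulo $E[n_i,n_i+h)$.

Put $b:=n_1+h$. For $1\le i\le p$ we have $n_i\le n_1+(p-1)g\le b\le n_i+h$. Therefore
\[
\dim E[n_{i-1},b)-\dim E[n_i,b)\ge w .
\]
Summing over $i$ gives $\dim E[0,b)\ge pw\ge d$. This contradicts \eqref{proper} at time $n_1-1$.
\end{proof}

For a reference time $n$, the variable $y_m:=\Phi_A(n,m)x_m$ satisfies
\begin{equation}\label{pull}
y_{m+1}=y_m+B^n_mu_m,\qquad B^n_m:=\Phi_A(n,m+1)B_m .
\end{equation}
For a subspace $V$ with orthonormal basis $v_1,\dots,v_r$, put
\[
\Delta_n(V):=\max|\det(v_1,\dots,v_r,z_1,\dots,z_k)|,
\]
where $z_1,\dots,z_k$ range over the columns of $B^n_n,\dots,B^n_{n+h}$. This number is known at time $n$. The next lemma says that bounded invertible feedback achieves \eqref{win} with a uniform margin. It is deduced from Lemma \ref{store} in the Appendix.

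\begin{lemma}\label{uniform}
There is $L>0$ with the following property. For every starting time $n$ and every $r$-dimensional subspace $V$, one can choose $U_n,U_{n+1},\dots$ with preview $h$ and with $\|U_m\|,\|D_m^{-1}\|\le L$ so that, for every system in $\Omega_M$,
\[
\Delta_{n'}(\Phi(n',n)V)>1/L\qquad\text{for some } n'\in[n,n+K-1].
\]
\end{lemma}

\subsection{Control of the diagonal with a short preview}\label{S32}
Write an invertible matrix as $X=QT$, with $Q$ orthogonal and $T$ upper triangular with positive diagonal, and put $\rho(X):=(\log T_{ii})_{i=1}^d$. The entry $T_{ii}$ is the distance of the $i$th column of $X$ from the span of the preceding columns. Hence
\begin{equation}\label{rho}
\log\sigma(G)\le\rho_i(GX)-\rho_i(X)\le\log\|G\|,\qquad\rho(XT')=\rho(X)+\rho(T')
\end{equation}
for invertible $G$ and for upper-triangular $T'$ with positive diagonal.

An orthogonal frame $Q_n$ is propagated along the closed loop by the factorizations $D_mQ_m=Q_{m+1}C_m$, where $C_m$ is upper triangular with positive diagonal. Then
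\begin{equation}\label{add}
\rho(\Phi(m,n)Q_n)=\sum_{l=n}^{m-1}\rho(C_l).
\end{equation}

\begin{proposition}\label{period}
There are $N\in\N$ and $c>0$ such that for every $R>0$ there is $L_R$ with the following property. Let $n\in\Z$, let $Q_n$ be orthogonal, and let $t\in[-R,R]^d$ with $t_1,\dots,t_r\ge0$. Then $U_n,\dots,U_{n+N-1}$ can be chosen with preview $h$ so that, for every system in $\Omega_M$, we have $\|U_m\|,\|D_m^{-1}\|\le L_R$ and
\[
t-\rho(\Phi(n+N,n)Q_n)\in[0,c]^d .
\]
\end{proposition}

\begin{proof}
We use consecutive time intervals, whose contributions to $\rho$ add up by \eqref{add}. In each interval, $n$ denotes its starting time, $Q=(q_1,\dots,q_d)$ is the frame at that time, and we use the variable \eqref{pull}. The bounds written $O(1)$ are uniform over $\Omega_M$ and independent of $Q$, $t$ and $R$.

\medskip\noindent\emph{Step 1: raising the first $r$ entries.} For each $i=1,\dots,r$ we spend $K$ steps as follows. By controllability, $q_i=\sum_{m=n}^{n+K-1}B^n_mv_m$ with $\|v_m\|\le M$. So $\|(B^n_m)^\top q_i\|\ge1/(KM)$ for some $m$ in this range. At the first such $m$, which is recognized without preview, put
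\[
v:=\frac{(B^n_m)^\top q_i}{\|(B^n_m)^\top q_i\|^2},\qquad u_m:=(e^{t_i}-1)\langle q_i,y_m\rangle v .
\]
Use zero input at the other times. The vector $z:=B^n_mv$ is $O(1)$ and satisfies $\langle q_i,z\rangle=1$. The transition matrix of $y$ is $Y=I+(e^{t_i}-1)zq_i^\top$, and
\[
YQ=GQ\diag(1,\dots,e^{t_i},\dots,1),\qquad G:=I+(1-e^{-t_i})(z-q_i)q_i^\top .
\]
Since $z-q_i\perp q_i$, we have $G^{-1}=2I-G$. Since $t_i\ge0$, both $G$ and $G^{-1}$ are $O(1)$. So are $\Phi_A(n+K,n)^{\pm1}$. By \eqref{rho}, the contribution is $t_ie_i+O(1)$.

\medskip\noindent\emph{Step 2: positioning.} If $k=0$, omit this step and the next. Otherwise apply Lemma \ref{uniform} to the span of $q_1,\dots,q_r$, and stop at the first time $n'$ at which its inequality holds. The contribution is $O(1)$.

\medskip\noindent\emph{Step 3: setting the last $k$ entries.} This is a version, modulo a subspace, of the construction on a known window in \cite{BCMNP}. It takes $h+1$ steps, and all coefficients involved are known at its start.

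The span $V$ of $q_1,\dots,q_r$ now satisfies $\Delta_n(V)>1/L$. Choose columns $z_l=B^n_{m_l}e_{i_l}$, with $n\le m_1\le\dots\le m_k\le n+h$, that attain $\Delta_n(V)$. The $k\times k$ matrix $(\langle q_i,z_l\rangle)_{i>r,\,l\le k}$ has entries $O(1)$ and a determinant of modulus greater than $1/L$. Repeated expansion along the last column yields an ordering $\pi(1),\dots,\pi(k)$ of $r+1,\dots,d$ for which the minors
\[
\Gamma_j:=\det(\langle q_{\pi(l)},z_{l'}\rangle)_{l,l'\le j},\qquad 1\le j\le k,
\]
are nonzero and satisfy $1/\Gamma_j=O(1)$. Let $f_1,\dots,f_k\in V^\perp$ satisfy $\langle f_l,z_{l'}\rangle=\delta_{ll'}$. These vectors are $O(1)$. Put
\[
g_l:=e^{t_{\pi(l)}}q_{\pi(l)}-f_l,\qquad Y_j:=I+\sum_{l\le j}z_lg_l^\top .
\]
The identity $\det(I+XX')=\det(I+X'X)$ gives $\det Y_j=\Gamma_j\prod_{l\le j}e^{t_{\pi(l)}}$. So the matrices $Y_j^{\pm1}$ are bounded in terms of $R$. For $n\le m\le n+h$ use
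\[
u_m:=\sum_{l:\,m_l=m}\langle g_l,Y_{j(m)}^{-1}y_m\rangle e_{i_l},\qquad j(m):=\#\{l:m_l<m\}.
\]
By induction $y_m=Y_{j(m)}y_n$, and the transition matrix of $y$ over the interval is $Y_k$.

The matrix $Y_k$ fixes $V$ pointwise, and $Y_kq_{\pi(l)}\in e^{t_{\pi(l)}}z_l+V$. Hence $Y_kQ=ZT$, where $Z$ has $q_1,\dots,q_r$ as its first columns and $z_l$ as column $\pi(l)$, and $T$ is upper triangular with diagonal $(1,\dots,1,e^{t_{r+1}},\dots,e^{t_d})$. Since $Z^{\pm1}=O(1)$, the contribution is $(0,\dots,0,t_{r+1},\dots,t_d)+O(1)$.

\medskip\noindent\emph{Step 4: damping.} Steps 1--3 last at most $(d+2)K$ time steps. Their total contribution differs from $t$ by at most a constant $c_0$ in each coordinate, and their matrices $U_m$ and $D_m^{-1}$ are bounded in terms of $R$. For the remaining time we use the classical dissipative feedback
\[
U_m:=-\frac{F_m^\top}{2M^4},\qquad F_m:=A_m^{-1}B_m,\qquad\text{so that}\quad D_m=A_m\Big(I-\frac{F_mF_m^\top}{2M^4}\Big).
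\]
Then $\|D_m\|\le1$ and $\|D_m^{-1}\|\le2M$.

Suppose that a solution keeps its norm during $K$ such steps. In each of them $F_m^\top x_m=0$, $x_{m+1}=A_mx_m$ and $A_m^\top A_mx_m=x_m$. Thus $x_m=A_m^\top x_{m+1}$ and $B_m^\top x_{m+1}=0$. The final state is then orthogonal to every state reachable from $0$ in these steps, so it vanishes. By compactness of $\Omega_M$, there is $\kappa>0$ such that each product of $K$ consecutive damping matrices has norm at most $e^{-\kappa}$.

Take $N:=(d+2+\lceil c_0/\kappa\rceil)K$. By \eqref{rho}, Step 4 contributes between $-N\log(2M)$ and $-c_0$ to each coordinate. The claim follows with $c:=c_0+N\log(2M)$.
\end{proof}

\subsection{Systems built against a law with a shorter preview}\label{S33}
Now let $h\geq0$ satisfy (a) or (b). Then $p\ge2$, so $k\ge2$, and $\nu:=d-(p-1)w$ satisfies $1\le\nu\le w$.

We take $A_n\equiv I$ and build $B$ from \emph{blocks} $W_j\in\R^{d\times w}$, $j\in\Z$. The columns of the blocks enter, in their natural order, at prescribed times. The matrix $B_n$ consists of the columns entering at time $n$, padded with zero columns. We need a schedule with the following properties, for some $P\in\N$.
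\begin{itemize}
\item[(S1)] At most $s$ columns enter at each time. For each $l\in\Z$, the columns entering during $[lP,(l+1)P)$ are those of $W_{lp},\dots,W_{lp+p-1}$.
\item[(S2)] During any $K$ consecutive times, $p$ consecutive blocks enter completely.
\item[(S3)] The first column of $W_{j+p-1}$ enters more than $h$ steps after the last column of $W_j$.
\end{itemize}

In case (a), let all of $W_j$ enter at time $\lfloor jK/p\rfloor$, and put $P:=K$. At most $\lceil p/K\rceil$ blocks enter at one time, and exactly $p$ enter during any $K$ consecutive times. Blocks $W_j$ and $W_{j+p-1}$ are at least $h_k>h$ steps apart.

In case (b), put $J:=\lfloor(K-w+1)/p\rfloor$ and $P:=pJ$, and let the columns of $W_j$ enter one by one at times $jJ,\dots,jJ+w-1$. From $(p-1)w\le d-1$ we get $w\le d-1$, $w+p\le d+1$ and $pw+w-1\le3d\le K$. Hence $J\ge w$, which gives (S1). Property (S2) follows from $pJ+w-1\le K$. Property (S3) follows from
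\[
(p-1)J-(w-1)\ge h_k-(w+p-2)-(w-1)\ge h_k-2d>h .
\]

Fix $\varepsilon>0$, define $\delta\in(0,\pi/2)$ by $(\cos\delta)^p=e^{-\varepsilon P}$, and let
\begin{equation}\label{M}
M\ge\max\{\sqrt s,\ 2\sqrt p/\sin\delta\}.
\end{equation}
We impose two conditions on the blocks.
\begin{itemize}
\item[(H1)] The columns of any $p-1$ consecutive blocks form an orthonormal family.
\item[(H2)] For any $p$ consecutive blocks, every $\xi\in\R^d$ is a sum $\sum_iW_iz_i$ over these blocks with $\|z_i\|\le2\|\xi\|/\sin\delta$.
\end{itemize}
By (S1), (S2) and \eqref{M}, a two-sided sequence of blocks satisfying (H1) and (H2) defines a system in $\Omega_M$.

A list $(W_i)_{i\le j+p-2}$ satisfying (H1) and (H2) can be continued by the following \emph{rotation}. Take a unit vector $\psi$ orthogonal to $W_j,\dots,W_{j+p-2}$, a unit vector $\phi\in\im W_j$ and an angle $\beta\in\{\delta,\pi/2\}$. Put
\[
\psi':=\psi\cos\beta+\phi\sin\beta,\qquad\phi':=\phi\cos\beta-\psi\sin\beta .
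\]
Let the $w$ columns of $W_{j+p-1}$ be
\begin{itemize}
\item the vector $\phi'$;
\item $\nu-1$ orthonormal vectors spanning the orthogonal complement of $\psi,W_j,\dots,W_{j+p-2}$;
\item $w-\nu$ orthonormal vectors in $\im W_j\cap\phi^\perp$.
\end{itemize}
These columns are orthonormal and orthogonal to $W_{j+1},\dots,W_{j+p-2}$, so (H1) persists. To verify (H2), decompose $\xi$ orthogonally along $W_j,\dots,W_{j+p-2}$, the $\nu-1$ vectors above and $\psi$, and substitute $\psi=(\phi\cos\beta-\phi')/\sin\beta$. Finally, $\psi'$ is a unit vector orthogonal to $W_{j+1},\dots,W_{j+p-1}$, so it can serve as $\psi$ in the next rotation.

A \emph{history of length} $n=lP\ge0$ is a list $(W_i)_{i\le lp+p-2}$ satisfying (H1) and (H2). Listing $e_1,\dots,e_d$ cyclically as columns gives a history of length $0$. By repeated rotations, every list satisfying (H1) and (H2) extends to a system in $\Omega_M$.

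Fix an admissible law with preview $h$ on $\Omega_M$. By (S1) and (S3), a history of length $n$ determines the invertible matrices $D_0,\dots,D_{n-1}$.

\begin{lemma}\label{round}
Consider a history of length $n$, a subspace $V$ of dimension $r$ and a positive multiple $T$ of $P$. The history has an extension of length $n+T$ for which
\[
\|\Phi(n+T,n)\|_V\ge e^{-\varepsilon T}\,\sigma(\Phi(n+P,n)).
\]
\end{lemma}

\begin{proof}
Let $j_0:=pn/P$. For $j\ge j_0$ define $Z_j\in\R^{w\times d}$ as follows: if the $i$th column of $W_j$ is the $i'$th column of $B_m$, then the $i$th row of $Z_j$ is the $i'$th row of $U_m\Phi(m,n)$. Put
\[
X_{j_0}:=I,\qquad X_{j+1}:=X_j+W_jZ_j .
\]
Since $\Phi(m+1,n)=\Phi(m,n)+B_mU_m\Phi(m,n)$, property (S1) gives $X_{j_0+lp}=\Phi(n+lP,n)$ for $l\geq0$. By (S3), the matrix $X_{j+1}$ is determined by the blocks up to $W_{j+p-2}$. We may therefore use it when choosing $W_{j+p-1}$.

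Start with any unit vector $\psi_{j_0}$ orthogonal to $W_{j_0},\dots,W_{j_0+p-2}$. For $j_0\le j<j_0+pT/P$, perform the rotation with $\psi=\psi_j$, and set $\psi_{j+1}:=\psi'$. Take $\beta=\pi/2$ in the first $p$ rotations and $\beta=\delta$ afterwards. With $\eta_j:=X_j^\top\psi_j$, choose the unit vector $\phi\in\im W_j$ so that
\[
\phi\perp X_{j+1}V\qquad\text{and}\qquad\langle X_{j+1}^\top\phi,\eta_j\rangle\ge0 .
\]
The first condition can be met because $\dim\im W_j=r+1>\dim V$, and the second by a change of sign. As $\psi_j\perp\im W_j$, we have $X_{j+1}^\top\psi_j=\eta_j$, and so
\[
\eta_{j+1}=\eta_j\cos\beta+X_{j+1}^\top\phi\,\sin\beta .
\]

After the first $p$ rotations, $\eta_{j_0+p}\perp V$ and $\|\eta_{j_0+p}\|\ge\sigma(\Phi(n+P,n))$. Each later rotation preserves orthogonality to $V$ and gives $\|\eta_{j+1}\|\ge\|\eta_j\|\cos\delta$. At the end, with $X:=\Phi(n+T,n)$, we have a unit vector $\psi\perp XV$ such that
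\[
\|X^\top\psi\|\ge e^{-\varepsilon T}\sigma(\Phi(n+P,n)).
\]
Since $\dist(Xx,XV)\ge|\langle X^\top\psi,x\rangle|$ for all $x$, the lemma follows.
\end{proof}

\subsection{Proof of the theorems}\label{S34}
\begin{proof}[Proof of Theorem \ref{Main}(i)]
Choose compact intervals $I_1,\dots,I_d$ with union $\Sigma$ such that $I_1,\dots,I_r\subset[0,\infty)$. If $b_\ell<0$, then $r=0$ and there is no constraint. Otherwise put the $k$ intervals with $a_i<0$ in the last $k$ places, and fill the first $r$ places with the other $\ell-k$ intervals and $d-\ell$ copies of $\{b_\ell\}$. Define $\lambda_n\in\R^d$ by
\[
\lambda_{n,i}:=\min I_i+(\max I_i-\min I_i)\sin^2\sqrt{|n|}.
\]

Take $N$ and $c$ from Proposition \ref{period}, and put $R:=c+N\max_{\gamma\in\Sigma}|\gamma|$. Start at a time $n_0\in N\Z$ with $Q_{n_0}=I$. At each time $n\in n_0+N\Z_{\ge0}$, apply the proposition with the accumulated error
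\[
t(n):=\sum_{l=n_0}^{n-1}\big(\lambda_l-\rho(C_l)\big).
\]
This is allowed, by induction. Indeed $t(n_0)=0$, and
\[
t(n+N)=\sum_{l=n}^{n+N-1}\lambda_l+\big(t(n)-\rho(\Phi(n+N,n)Q_n)\big)
\]
lies in $[-R,R]^d$ and has nonnegative first $r$ coordinates. We obtain a feedback with preview $h_k$ for $n\ge n_0$, and a constant $L'$ independent of $n_0$ and of the system, such that
\begin{equation}\label{track}
\|U_n\|,\ \|D_n^{-1}\|\le L',\qquad D_nQ_n=Q_{n+1}C_n,\qquad\Big\|\sum_{l=n}^{m-1}\big(\lambda_l-\rho(C_l)\big)\Big\|\le L'
\end{equation}
for all $m\ge n\ge n_0$.

Now let $n_0\to-\infty$ along a fixed nonprincipal ultrafilter, and take the limits of the bounded matrices $U_n,Q_n,C_n$ for each $n$ and each system. Two systems that agree up to time $n+h_k$ have the same $U_n$ for every $n_0\le n$, and hence in the limit. So the limit is an admissible law with preview $h_k$, and it satisfies \eqref{track} on all of $\Z$. (For the forward spectrum alone no limit is needed: take $n_0=0$ and $U_n=0$ for $n<0$.)

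The closed loop has the same spectra as the triangular sequence $(C_n)$. By \eqref{track}, the $i$th diagonal entry of $(C_n)$ has the same spectra as $(e^{\lambda_{n,i}})_n$. The two-sided spectrum of this scalar sequence lies in $I_i$. Its forward spectrum contains every $\gamma\in I_i$, because $\lambda_{n,i}$ stays arbitrarily close to $\gamma$ on arbitrarily long intervals of positive times. By (F4) and (F3),
\[
\Sigma\subset\ED^+(A+BU)\subset\ED(A+BU)\subset\Sigma.\qedhere
\]
\end{proof}

\begin{remark}\label{single}
Apart from the inequality $h\le K-1$, this proof uses the value of $h$ only through Lemma \ref{store}. If $s=1$ and $K=d$, then the spaces $E_n$ in that lemma are lines, and any $d$ consecutive ones are independent. One can then reach $V_r=E[0,r)$, so the preview $k-1$ suffices for $k\geq1$. For $k=2$ and $d\ge4$, this is less than $h_2=\lfloor d/2\rfloor$.
\end{remark}

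\begin{proof}[Proof of Theorem \ref{Lyap}]
We use Subsection \ref{S33} and prove the bound $-2\varepsilon$, which suffices since $\varepsilon$ is arbitrary. Let $V$ be an $r$-dimensional coordinate subspace. Given a history of length $n$, apply Lemma \ref{round} to $\Phi(n,0)V$. For $T$ large we get an extension with
\begin{equation}\label{often}
\|\Phi(n+T,0)\|_V\ge\sigma(\Phi(n,0))\,\sigma(\Phi(n+P,n))\,e^{-\varepsilon T}\ge e^{-2\varepsilon(n+T)} .
\end{equation}
Here we use that the first $p$ rotations in the proof of the lemma, and hence $\Phi(n+P,n)$, do not depend on $T$. Repeat this indefinitely, treating each $r$-dimensional coordinate subspace infinitely often. The result is a system in $\Omega_M$.

A $k$-dimensional subspace $S$ is complementary to some coordinate subspace $V$. Then $\|X\|_V\le c_S\|X|_S\|$ for all invertible $X$, where $c_S$ is the norm of the projection onto $S$ along $V$. By \eqref{often}, $\limsup_{n\to\infty}\frac1n\log\|\Phi(n,0)|_S\|\ge-2\varepsilon$. Hence some vector of a basis of $S$ has Lyapunov exponent at least $-2\varepsilon$.
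\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}(ii)]
Suppose first that $0\notin\Sigma$, and choose $\varepsilon>0$ with $[-\varepsilon,0]\cap\Sigma=\emptyset$. If either spectrum of the closed loop equals $\Sigma$, then (F1) gives a $k$-dimensional subspace on which all Lyapunov exponents are less than $-\varepsilon$. So both assertions follow from Theorem \ref{Lyap}.

Now let $0\in\Sigma$. Then $a:=a_k<0$ is the left endpoint of the $k$th interval of $\Sigma$. That interval may contain $0$, in which case Theorem \ref{Lyap} gives no contradiction. We show instead that a law which always leaves a gap to the left of $a$ cannot always put $a$ in the forward spectrum.

Since $(w-1)a>wa$, we can choose $\gamma$, $\varepsilon>0$ and $a'$ with
\begin{equation}\label{choice}
b_{k-1}<\gamma<a<a'<\frac{(w-1)\gamma-\varepsilon}{w}.
\end{equation}
In particular $\gamma<-\varepsilon$. Let $M$ satisfy \eqref{M}, and suppose that an admissible law with preview $h$ gives $\ED^+(A+BU)=\Sigma$ on all of $\Omega_M$.

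\medskip\noindent\emph{Step 1: uniform constants after a suitable history.} By (F1) and (F2), each system admits a coordinate subspace $E$ with $\dim E\le w$ and an integer $C$ such that, with $E_n:=\Phi(n,0)E$ and for all $m\ge n\ge0$,
\begin{equation}\label{EC}
\begin{gathered}
\|D_n^{\pm1}\|\le C,\qquad\|\Phi(m,n)\|_{E_n}\le Ce^{\gamma(m-n)},\\
\|\Phi(m,n)x\|\ge C^{-1}e^{\gamma(m-n)}\|x\|\quad\text{for }x\in E_n .
\end{gathered}
\end{equation}
Each single inequality in \eqref{EC} is decided by any sufficiently long history, and there are countably many pairs $(E,C)$. Suppose that for each pair, every history had an extension violating one of the inequalities. Treating the pairs in turn, we would obtain a system in $\Omega_M$ for which no pair works.

Hence there are a pair $(E,C)$ and a history such that \eqref{EC} holds for every system obtained by extending this history. From now on we consider only such extensions. The constants $c_1,c_2>0$ below depend only on $C,\gamma,P,w$.

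If $\dim E\le r$, apply Lemma \ref{round} to an $r$-dimensional $V\supset E_n$, where $n$ is the length of the history. Since $\|X\|_V\leq\|X\|_{E_n}$, we get $C^{-P}e^{-\varepsilon T}\le Ce^{\gamma T}$ for arbitrarily large $T$. This contradicts $\gamma<-\varepsilon$. Thus $\dim E=w$.

\medskip\noindent\emph{Step 2: protecting one direction in $E_n$.} Let $V\subset E_n$ have dimension $r=w-1$, and put $V_l:=\Phi(l,n)V$. The quotients $E_l/V_l$ are lines, so there are numbers $g(m,l)>0$ with
\[
\dist(\Phi(m,l)x,V_m)=g(m,l)\dist(x,V_l)\qquad\text{for }x\in E_l .
\]
They satisfy $g(m,l)g(l,n)=g(m,n)$, and \eqref{EC} gives
\begin{equation}\label{glow}
g(m,l)\ge C^{-1}e^{\gamma(m-l)}\qquad\text{for }m\ge l.
\end{equation}

For a unit vector $x\in\R^d$, write $\Phi(l,n)x=y_l+z_l$ with $y_l\in E_l$ and $z_l\perp E_l$. By \eqref{EC} and \eqref{glow}, $\|z_l\|\le Ce^{\gamma(l-n)}\le C^2g(l,n)$. The vector $y_{l+1}-D_ly_l$ is the orthogonal projection of $D_lz_l$ onto $E_{l+1}$, so its norm is at most $C^3e^{-\gamma}g(l+1,n)$. Variation of constants now yields
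\[
\dist(\Phi(m,n)x,V_m)\le\dist(y_m,V_m)+\|z_m\|\le\big(1+C^3e^{-\gamma}(m-n)+C^2\big)g(m,n).
\]
Together with Lemma \ref{round}, this shows that a history of length $n$ has an extension of length $n+T$ with
\begin{equation}\label{ghigh}
g(n+T,n)\ge c_1T^{-1}e^{-\varepsilon T}.
\end{equation}

\medskip\noindent\emph{Step 3: protecting all directions in turn.} Given a history of length $n$, choose an orthonormal basis $v_1,\dots,v_w$ of $E_n$, and let $V^i$ be the span of the $v_j$ with $j\ne i$. Extend the history $w$ times by $T$ steps. In the $i$th extension, apply Step 2 to the current image of $V^i$. For this subspace, \eqref{ghigh} holds on the $i$th time interval and \eqref{glow} holds on the other $w-1$. So $X:=\Phi(n+wT,n)$ satisfies
\[
\dist(Xv_i,XV^i)\ge c_2T^{-1}e^{((w-1)\gamma-\varepsilon)T},\qquad i=1,\dots,w .
\]
For $x\in E_n$ we have $\|Xx\|\ge|\langle x,v_i\rangle|\dist(Xv_i,XV^i)$, and $|\langle x,v_i\rangle|\ge\|x\|/\sqrt w$ for some $i$. By \eqref{choice}, we can therefore fix $T$, independently of $n$, so large that
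\[
\|\Phi(n+wT,n)x\|\ge e^{a'wT}\|x\|\qquad\text{for all }x\in E_n .
\]

Repeat this cycle indefinitely with the same $T$. Since $\|D_n^{\pm1}\|\le C$, the resulting system satisfies, for some $c_3>0$,
\[
\|\Phi(m,n)x\|\ge c_3e^{a'(m-n)}\|x\|\qquad\text{for all }m\ge n\ge0,\ x\in E_n.
\]
It also satisfies $\|\Phi(m,n)\|_{E_n}\le Ce^{\gamma(m-n)}$. In orthonormal bases adapted to $E_n$, the sequence $e^{-a}D$ is block upper triangular. As $\gamma<a<a'$, its first diagonal block is uniformly exponentially expanding and its second is uniformly exponentially contracting. By (F3), $a\notin\ED^+(A+BU)$. This contradicts $a\in\Sigma$.
\end{proof}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{uniform}]
By shift invariance we may start at time $0$. Write $\omega=(A,B)$, and let $\theta$ be the left shift on $\Omega_M$. For $\omega,\omega'\in\Omega_M$, write $\omega'\sim\omega$ if the two systems agree at all times up to $h$. Let $\mathcal X$ be the product of $\Omega_M$ with the Grassmannian of $r$-dimensional subspaces of $\R^d$. It is compact and metrizable, and $\Delta_0$ is a continuous function on it.

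Put $G^L_0:=\{(\omega,V):\Delta_0(V)>1/L\}$. Let $G^L_{j+1}$ be the union of $G_0^L$ and the set of all $(\omega,V)$ for which there is a matrix $U$ with $A_0+B_0U$ invertible and
\begin{equation}\label{witness}
\|U\|<L,\qquad\|(A_0+B_0U)^{-1}\|<L,\qquad(\theta\omega',(A_0+B_0U)V)\in G^L_j\ \text{ for all }\omega'\sim\omega .
\end{equation}
These sets increase with $L$. Put $G_j:=\bigcup_LG_j^L$.

Both $\Delta_0(V)$ and the set of matrices $U$ satisfying \eqref{witness} depend on $\omega$ only through its coefficients up to time $h$. So it suffices to prove that $G^L_{K-1}=\mathcal X$ for some $L$. The required feedback then applies a matrix satisfying \eqref{witness} at each step, lowering the index $j$ by one, until $G^L_0$ is reached.

\medskip\noindent\emph{Step 1: each $G_j^L$ is open.} This is clear for $j=0$. Assume it for $j$, let $U$ satisfy \eqref{witness} for $(\omega,V)$, and let $(\omega^i,V^i)\to(\omega,V)$. The two norm bounds persist for large $i$. Suppose that the last condition fails for infinitely many $i$, at systems $\tilde\omega^i\sim\omega^i$. A subsequence of these converges to some $\omega'\sim\omega$. Since the complement of $G^L_j$ is closed, the condition fails for $(\omega,V)$ at $\omega'$, a contradiction.

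\medskip\noindent\emph{Step 2: approximating the moves of Lemma \ref{store}.} We claim that every $r$-dimensional $V'\subset A_0V+\im B_0$ is a limit of subspaces $(A_0+B_0U)V$ with $A_0+B_0U$ invertible. This is trivial for $r=0$. Otherwise write $V=\im Z$ and $V'=\im(A_0ZS+B_0H)$, with $Z\in\R^{d\times r}$, $S\in\R^{r\times r}$ and $H\in\R^{s\times r}$. After an arbitrarily small perturbation, $S$ is invertible, and the subspace equals $(A_0+B_0U)V$ for any $U$ with $UZ=HS^{-1}$. The polynomial $U\mapsto\det(A_0+B_0U)$ does not vanish at $0$. So a further arbitrarily small perturbation of $U$ makes $A_0+B_0U$ invertible. The claim follows because the image of a $d\times r$ matrix of rank $r$ depends continuously on the matrix.

\medskip\noindent\emph{Step 3: $G_{K-1}=\mathcal X$.} Suppose that $V'$ is as in Step 2 and that $(\theta\omega',V')\in G_j$ for all $\omega'\sim\omega$. These points form a compact set. By Step 1 they lie in a single $G_j^L$, and this remains true when $V'$ is replaced by any nearby subspace. By Step 2, after enlarging $L$, we get $(\omega,V)\in G_{j+1}$.

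Consequently, if $(\omega,V)\notin G_{j+1}$, then $\Delta_0(V)=0$, and for each such $V'$ there is $\omega'\sim\omega$ with $(\theta\omega',V')\notin G_j$.

Assume that $(\omega,V_0)\notin G_{K-1}$. Run the rule of Lemma \ref{store} with $E_m:=\im B^0_m$, so that the subspace at time $n$ in the original variable is $\Phi_A(n,0)V_n$. After the rule has chosen $V_{n+1}$, where $n\le K-2$, use the preceding paragraph to change the system at times greater than $n+h$ so that
\[
(\theta^{n+1}\omega,\Phi_A(n+1,0)V_{n+1})\notin G_{K-2-n}.
\]
Such a change affects neither the choices already made nor $\Delta_0,\dots,\Delta_n$. We end with a system in $\Omega_M$ for which $\Delta_n(\Phi_A(n,0)V_n)=0$ for all $0\le n\le K-1$. This means that \eqref{win} fails at all these times, contrary to Lemma \ref{store}.

Thus the increasing open sets $G^L_{K-1}$ cover the compact space $\mathcal X$, and one of them equals $\mathcal X$.
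\end{proof}

\end{document}
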